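\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\pins}{\mathsf{p}_{\mathsf{i}}}
\newcommand{\pdel}{\mathsf{p}_{\mathsf{d}}}
\newcommand{\X}{\mathbb{X}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Zero-Error Capacity of the Generic\\ $K$-ary Markov State Write Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the write channel of Iyengar, Siegel and Wolf, the stored data lag behind the intended data by between $0$ and $K-1$ positions, and the lag changes by at most one at each step. For the generic channel, in which every such lag sequence can occur, they proved that the zero-error capacity is $1/2$ when $K=2$ and lies between $1/K$ and $(K+1)/(2K)$ in general. We show that it equals $\log_2\lambda_K$ for every $K\ge2$, where $\lambda_K>1$ solves $\lambda^K=\lambda^{K-2}+1$. When the medium preceding the block is in a known constant state, we obtain a largest zero-error code of every length. Both results extend to all finite alphabets and to longer deletion bursts. As $K$ grows, the zero-error capacity of the binary channel decays like $(\log_2K)/K$, whereas its zero-error capacity under list decoding, with arbitrarily large fixed lists, tends to $\frac12\log_2\frac{32}{27}$.
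\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{riting} on a bit-patterned medium requires the head to keep in step with a fixed array of magnetic islands. When it does not, some bits are stored twice and others are lost. Iyengar, Siegel and Wolf \cite{isw11} described this by the relation $Y_i=X_{i-Z_i}$, where the lag $Z_i$ performs a random walk on $\{0,\dots,K-1\}$. Let $W_K$ be the generic channel of this kind, in which the lag may rise by one, fall by one or stay unchanged at each step. They proved that its zero-error capacity satisfies
\begin{equation}\label{eq_old}
C_0(W_2)=\frac12,\qquad \frac1K\le C_0(W_K)\le\frac{K+1}{2K}
\end{equation}
\cite[Prop.~5 and Cor.~6]{isw11}. The lower bound comes from the $K$-repetition code and the upper bound from an estimate of the Shannon capacity. Since $C_0(W_K)$ is non-increasing in $K$, the upper bound may be replaced by $1/2$. Even so, \eqref{eq_old} does not decide whether $C_0(W_K)$ vanishes for large $K$.

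Mazumdar, Barg and Kashyap \cite{mbk11} independently used the rate-$\frac12$ repetition code for a closely related two-state model of granular media, and they bounded code sizes through clique partitions. Nguyen and Armand \cite{na15} studied the Shannon capacity for $K=2$, and larger state spaces were used in \cite{isw16} to approximate deletion-replication channels. We know of no determination of $C_0(W_K)$ for any $K\ge3$.

The closest exact results concern shift channels, in which marked positions move by a bounded amount but never disappear. Bit-shift channels with run-length-limited inputs were studied by Shamai and Zehavi \cite{sz91} and by Krachkovsky \cite{kra94}. Kova\v{c}evi\'c and Popovski \cite{kp14} and Kova\v{c}evi\'c, Stojakovi\'c and Tan \cite{kst17} found optimal zero-error codes for shift channels by confining the gaps between marks to an arithmetic progression. Zero-error capacities are also known for duplication channels, which have neither deletions nor a bound on the lag \cite{kov19,kov26}.

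In this paper, we prove that for every $K\ge2$
\begin{equation}\label{eq_new}
C_0(W_K)=\log_2\lambda_K,\qquad\text{where }\lambda_K>1\text{ and }\lambda_K^{-2}+\lambda_K^{-K}=1.
\end{equation}
Our code applies the arithmetic-progression idea from the shift channel literature to the transitions of the data. The main contribution is the converse, which holds without any constraint on the inputs. It has to handle two features that shift channels lack: adjacent transitions can cancel, and the slow variation of the lag couples the displacements of different transitions. We group the inputs by means of a parsing rule, and show that any two inputs in a group have a common output, obtained by averaging their timings.

Section~\ref{sec_model} defines the channel, allowing a general alphabet and longer deletion bursts. Section~\ref{sec_zec} constructs the code and proves its optimality. Section~\ref{sec_edge} considers the boundary case in which the lag cannot rest at an interior state. There \eqref{eq_new} persists for even $K$, while for odd $K$ we obtain only bounds. Section~\ref{sec_list} treats list decoding, and shows that for $K\ge22$ no argument bounding $C_0(W_K)$ by a Shannon capacity of the channel can be tight. Section~\ref{sec_conc} concludes.

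\section{Write Channel Model}\label{sec_model}
\subsection{Notation}
The alphabet is $\X=\{0,1,\dots,q-1\}$ with $q\ge2$. We write $[a,b]$ for the set of integers $t$ with $a\le t\le b$. A \emph{run} of a sequence is a maximal interval on which it is constant. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and rates are in bits per channel use.

\subsection{Model}
Fix integers $2\le r\le K$. As in \cite{isw16}, we describe a state sequence $z_1,\dots,z_n$ by its \emph{index sequence} $\gamma_i=i-z_i$. We call either sequence \emph{admissible} if
\begin{equation}\label{eq_adm}
i-K+1\le\gamma_i\le i\quad(1\le i\le n),\qquad 0\le\gamma_i-\gamma_{i-1}\le r\quad(2\le i\le n).
\end{equation}
An increment of $0$ repeats a symbol, and an increment of $d\ge2$ deletes $d-1$ adjacent symbols. An input $x\in\X^n$ \emph{can produce} the output $y\in\X^n$ if
\[
y_i=x_{\gamma_i}\quad(1\le i\le n)
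\]
for some admissible $\gamma$, where $x_t=0$ for $t\le0$. We denote this channel by $W^{(q)}_{K,r}$. The channel of \cite{isw11} is $W_K=W^{(2)}_{K,2}$.

Two inputs are \emph{confusable} if they can produce the same output. A \emph{zero-error code} is a set of inputs no two of which are confusable. If $M(n)$ is the largest size of such a code of length $n$, the zero-error capacity \cite{sha56} is $C_0=\limsup_n\frac1n\log M(n)$.

The convention $x_t=0$ for $t\le0$ says that the islands preceding the block are in a known state. It affects $M(n)$, but none of our statements about capacities. Indeed, suppose that these islands hold arbitrary unknown values. Our upper bounds still apply, because the values may all be zero. Our lower bounds apply after we prefix $K-1$ zeros to each input and discard the first $K-1$ output symbols.

\subsection{Markov state processes}\label{ssec_markov}
In the $K$-ary Markov state channel $W(\pins,\pdel,K)$ of \cite{isw11}, the inputs are binary and the state is a stationary Markov chain on $[0,K-1]$, independent of the input. The state rises by one with probability $\pins$ unless it equals $K-1$, falls by one with probability $\pdel$ unless it equals $0$, and otherwise stays unchanged. Every realization is admissible with $r=2$. If
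\begin{equation}\label{eq_generic}
\pins>0,\qquad\pdel>0,\qquad\pins+\pdel<1,
\end{equation}
then every admissible sequence has positive probability. Under \eqref{eq_generic}, the zero-error codes for $W(\pins,\pdel,K)$ are therefore exactly those for $W_K$.

\section{Zero-Error Capacity}\label{sec_zec}
Define
\begin{equation}\label{eq_rec}
N(n)=1\quad(0\le n<K),\qquad N(n)=(q-1)N(n-r)+N(n-K)\quad(n\ge K).
\end{equation}

\begin{thm}[Optimal code size]\label{thm_main}
Let $q\ge2$ and $2\le r\le K$. For the channel $W^{(q)}_{K,r}$, with $x_t=0$ for $t\le0$, we have $M(n)=N(n)$ for all $n\ge1$. Consequently $C_0(W^{(q)}_{K,r})=\log\lambda$, where $\lambda>1$ is the unique positive solution of
\begin{equation}\label{eq_char}
(q-1)\lambda^{-r}+\lambda^{-K}=1.
\end{equation}
\end{thm}

The proof uses a single map $\Phi$, defined on $\X^n$ and taking $N(n)$ values. Applied to outputs, $\Phi$ is a decoder. Applied to inputs, it partitions $\X^n$ into classes of pairwise confusable words.

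\subsection{Labels and the parsing rule}
For a string $w=(w_1,\dots,w_J)$ over $\X$, put $w_0=0$, $c_0=0$ and
\begin{equation}\label{eq_cost}
c_j=\begin{cases}c_{j-1}+r,&w_j\ne w_{j-1},\\ c_{j-1}+K,&w_j=w_{j-1}.\end{cases}
\end{equation}
We call $w$ a \emph{label} for length $n$ if $c_j\le n-K$ for $0\le j<J$ and $c_J>n-K$. In that case
\begin{equation}\label{eq_end}
n-K+1\le c_J\le n.
\end{equation}
For $n<K$ the only label is the empty string. For $n\ge K$, there are $q-1$ choices of $w_1$ with $c_1=r$ and one with $c_1=K$. After a permutation of the alphabet taking $w_1$ to $0$, the rest of the string is an arbitrary label for length $n-c_1$. Hence there are exactly $N(n)$ labels.

Given $v\in\X^n$, put $v_0=0$ and $w_0=c_0=m_0=0$. For $j=1,2,\dots$, as long as $c_{j-1}\le n-K$, perform the following steps.
\begin{enumerate}
\item Form the window $I_j=[\max\{m_{j-1}+1,\;c_{j-1}+r\},\;c_{j-1}+K]$.
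\item Let $m_j$ be the least $t\in I_j$ with $v_t\ne w_{j-1}$. If there is none, let $m_j=c_{j-1}+K$.
\item Set $w_j=v_{m_j}$ and compute $c_j$ from \eqref{eq_cost}.
\end{enumerate}
By the stopping rule, the resulting string is a label. We denote it by $\Phi(v)$ and call $m_0,\dots,m_J$ the \emph{marks} of $v$. The computation takes one left-to-right pass.

\begin{lem}[Marks]\label{lem_marks}
For $1\le j\le J$, the window $I_j$ is nonempty and
\begin{enumerate}
\item[(a)] $c_j\le m_j\le c_j+K-r$;
\item[(b)] $1\le m_j-m_{j-1}\le K$;
\item[(c)] $v_t=w_{j-1}$ for $t=m_{j-1}$ and for $m_{j-1}+r\le t<m_j$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Property (a) holds for $j=0$. Assume it for $j-1$. Then $m_{j-1}+1\le c_{j-1}+K$, so $I_j$ is nonempty and contains $m_j$. If $w_j\ne w_{j-1}$, then
\[
c_j=c_{j-1}+r\le m_j\le c_{j-1}+K=c_j+K-r.
\]
Otherwise the search found no differing symbol, and $m_j=c_{j-1}+K=c_j$. This proves (a). Property (b) follows from $m_{j-1}+1\le m_j\le c_{j-1}+K\le m_{j-1}+K$.

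For (c), we have $v_{m_{j-1}}=w_{j-1}$ by definition. Since $m_{j-1}\ge c_{j-1}$, every $t$ with $m_{j-1}+r\le t<m_j$ lies in $I_j$, and so $v_t=w_{j-1}$ by the choice of $m_j$.
\end{IEEEproof}

\subsection{A zero-error code}
To a label $w$ we assign the codeword $x=E(w)$ given by
\[
x_t=w_j\quad(c_{j-1}<t\le c_j,\ 1\le j\le J),\qquad x_t=w_J\quad(c_J<t\le n).
\]
Thus a label symbol is written $r$ times if it differs from its predecessor, and $K$ times otherwise. All runs except possibly the first and the last have lengths in $\{r,r+K,r+2K,\dots\}$. For example, the code of length $5$ for $W_3$ is $\{00000,11000,11111\}$.

\begin{prop}[Decoding]\label{prop_dec}
If $E(w)$ can produce $y$, then $\Phi(y)=w$.
\end{prop}
\begin{IEEEproof}
Let $x=E(w)$ and $y_i=x_{\gamma_i}$ with $\gamma$ admissible. Put $\gamma_0=\min\{\gamma_1,0\}$, so that $0\le\gamma_1-\gamma_0\le1$. Regard $x$ as defined for all $t\le n$, and let $R_j$ be the run of $x$ containing $c_j$. On $R_j$, the sequence $x$ has the value $w_j$.

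We show by induction on $j\le J$ that the first $j$ steps of parsing $y$ return $w_1,\dots,w_j$, and that the marks of $y$ satisfy $\gamma_{m_j}\in R_j$. This holds for $j=0$, as $R_0$ contains all $t\le0$. For the inductive step, write $c=c_{j-1}$ and $m=m_{j-1}$, and recall that $c+K\le n$.

Suppose that $w_j=w_{j-1}$. Then $R_j=R_{j-1}$ contains both $\gamma_m$ and $c+K$. Each $t\in I_j$ satisfies $\gamma_m\le\gamma_t\le t\le c+K$, so $\gamma_t\in R_j$. The search finds no differing symbol and returns $w_j$, and $\gamma_{m_j}\in R_j$.

Suppose instead that $w_j\ne w_{j-1}$. Then $R_{j-1}$ ends at $c$, and $R_j\supseteq[c+1,c+r]$. We have $\gamma_m\le c$ by the induction hypothesis, and $\gamma_{c+K}\ge c+1$ by \eqref{eq_adm}. So the least $\tau$ with $\gamma_\tau>c$ satisfies
\[
m<\tau\le c+K,\qquad\gamma_\tau\le\gamma_{\tau-1}+r\le c+r.
\]
Let $t^*=\max\{\tau,c+r\}$, which lies in $I_j$. Both $\gamma_\tau$ and $\gamma_{c+r}$ are at most $c+r$, and $\gamma_{t^*}\ge\gamma_\tau>c$. Hence $\gamma_{t^*}\in R_j$ and $y_{t^*}=w_j$. Any $t\in I_j$ with $t<t^*$ has $t\ge c+r$, and therefore $t<\tau$. For such $t$ we have $\gamma_m\le\gamma_t\le c$, so $y_t=w_{j-1}$. It follows that $m_j=t^*$, which completes the induction.

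The stopping rule depends only on the $c_j$, so the parsing ends after exactly $J$ steps.
\end{IEEEproof}

\subsection{The converse}
Now let $x$ be any input. The next lemma shows that the channel can remove everything in $x$ except its label, with some freedom in the times at which the label symbols appear.

\begin{lem}[Retiming]\label{lem_retime}
Let $x\in\X^n$ have label $w=\Phi(x)$ and marks $m_0,\dots,m_J$. Let $s_0=0$, and let $s_1,\dots,s_J$ be integers such that
\begin{equation}\label{eq_sched}
m_j\le s_j\le m_j+K-r,\qquad s_j-s_{j-1}\ge\left\lceil\frac{m_j-m_{j-1}}{r}\right\rceil\qquad(1\le j\le J).
\end{equation}
Put $s_{J+1}=\infty$. Then $x$ can produce the word $y\in\X^n$ defined by $y_i=w_j$ for $s_j\le i<s_{j+1}$.
\end{lem}
\begin{IEEEproof}
We select the positions that the channel will read, and give each a starting time. For $1\le j\le J$, the $j$th \emph{group} consists of the positions and times
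\[
t=m_{j-1}+kr,\qquad\sigma(t)=\max\{t,\;s_{j-1}+k\},\qquad0\le k<\left\lceil\frac{m_j-m_{j-1}}{r}\right\rceil.
\]
We also select $m_J$, with $\sigma(m_J)=s_J$. Consecutive selected positions differ by at most $r$. By \eqref{eq_sched}, $\sigma(m_j)=s_j$ for every $j$, and in particular $\sigma(0)=0$. Every selected $t$ satisfies
\begin{equation}\label{eq_delay}
t\le\sigma(t)\le t+K-r.
\end{equation}
For $t=m_J$ this is immediate, and in the $j$th group it follows from $s_{j-1}+k-t\le s_{j-1}-m_{j-1}\le K-r$.

Within a group, both arguments of the maximum increase strictly with $k$. Also $\sigma(t)<s_j$ throughout the $j$th group, because $t<m_j\le s_j$ and $s_{j-1}+k<s_j$. Thus $\sigma$ is strictly increasing on the set of all selected positions.

Let $\gamma_i$ be the largest selected $t$ with $\sigma(t)\le i$. The starting times are distinct integers, so at each step $\gamma$ either stays fixed or moves to the next selected position. Hence $0\le\gamma_i-\gamma_{i-1}\le r$. Moreover $\gamma_i\le\sigma(\gamma_i)\le i$. If $\gamma_i<m_J$ and $t'$ is the next selected position, then \eqref{eq_delay} gives
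\[
i\le\sigma(t')-1\le t'+K-r-1\le\gamma_i+K-1.
\]
If $\gamma_i=m_J$, then \eqref{eq_end} and Lemma~\ref{lem_marks}(a) give $i\le n\le c_J+K-1\le\gamma_i+K-1$. So $\gamma$ is admissible.

For $s_{j-1}\le i<s_j$ with $1\le j\le J$, the index $\gamma_i$ lies in the $j$th group, where $x$ equals $w_{j-1}$ by Lemma~\ref{lem_marks}(c). For $i\ge s_J$ we have $x_{\gamma_i}=x_{m_J}=w_J$. The output is therefore $y$.
\end{IEEEproof}

\begin{prop}[Equal labels]\label{prop_clique}
If $\Phi(x)=\Phi(x')$, then $x$ and $x'$ are confusable.
\end{prop}
\begin{IEEEproof}
Let $m_j$ and $m'_j$ be the marks of $x$ and $x'$. The numbers $c_j$ depend only on the label, so Lemma~\ref{lem_marks}(a) gives $|m_j-m'_j|\le K-r$. Set $s_0=0$ and
\begin{equation}\label{eq_mid}
s_j=\left\lfloor\frac{m_j+m'_j+K-r}{2}\right\rfloor\qquad(1\le j\le J).
\end{equation}
The numerator lies between $2m_j$ and $2(m_j+K-r)$, which gives the first condition in \eqref{eq_sched}.

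Write $d=m_j-m_{j-1}$ and $d'=m'_j-m'_{j-1}$. Then $s_j-s_{j-1}\ge\lfloor(d+d')/2\rfloor$. For $j=1$ this holds because $K\ge r$, and for $j\ge2$ it follows from $\lfloor a+b\rfloor\ge\lfloor a\rfloor+\lfloor b\rfloor$. Since $d'\ge1$ and $r\ge2$,
\[
s_j-s_{j-1}\ge\left\lfloor\frac{d+1}{2}\right\rfloor=\left\lceil\frac d2\right\rceil\ge\left\lceil\frac dr\right\rceil.
\]
Thus \eqref{eq_sched} holds for $x$, and by symmetry for $x'$. The output in Lemma~\ref{lem_retime} is determined by the label and the $s_j$, so both inputs can produce it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_dec}, the $N(n)$ words $E(w)$ are distinct and form a zero-error code. By Proposition~\ref{prop_clique}, a zero-error code contains at most one word with each label. Hence $M(n)=N(n)$.

The left side of \eqref{eq_char} is strictly decreasing for $\lambda>0$, equals $q$ at $\lambda=1$ and tends to $0$. So the positive solution is unique and exceeds $1$. The inequalities $\lambda^{n-K+1}\le N(n)\le\lambda^n$ hold for $0\le n<K$, and extend to all $n$ by induction using \eqref{eq_rec} and \eqref{eq_char}. Therefore $\frac1n\log N(n)\to\log\lambda$.
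\end{IEEEproof}

At $\lambda=q^{1/K}$, the left side of \eqref{eq_char} equals $1$ if $r=K$ and exceeds $1$ if $r<K$. So the $K$-repetition code achieves the zero-error capacity exactly when $r=K$, that is, when a single burst of deletions can remove the largest possible lag.

\begin{cor}[The binary write channel]\label{cor_binary}
For every $K\ge2$, $C_0(W_K)=\log\lambda_K$ with $\lambda_K$ as in \eqref{eq_new}. This is also the zero-error capacity of $W(\pins,\pdel,K)$ under \eqref{eq_generic}. As $K\to\infty$,
\begin{equation}\label{eq_asym}
C_0(W_K)=\frac{\log K-\log\ln K-1+o(1)}{K}.
\end{equation}
\end{cor}
\begin{IEEEproof}
The first two claims follow from Theorem~\ref{thm_main} with $q=r=2$ and from Section~\ref{ssec_markov}. Let $\varepsilon=\ln\lambda_K$. Then $e^{-K\varepsilon}=1-e^{-2\varepsilon}$, which lies between $2\varepsilon e^{-\varepsilon}$ and $2\varepsilon$. Hence $\varepsilon e^{(K-1)\varepsilon}\le\frac12\le\varepsilon e^{K\varepsilon}$. If $\psi(a)$ is the positive solution of $\psi e^\psi=a$, this gives
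\[
\frac{\psi(K/2)}{K}\le\varepsilon\le\frac{\psi((K-1)/2)}{K-1}.
\]
The expansion $\psi(a)=\ln a-\ln\ln a+o(1)$ now yields \eqref{eq_asym}.
\end{IEEEproof}

Table~\ref{tab} compares the exact values with \eqref{eq_old}. Neither of the earlier bounds is attained for any $K\ge3$.

\begin{table}[!ht]
\centering
\caption{The zero-error capacity of $W_K$ and the bounds of \cite{isw11}}
\label{tab}
\begin{tabular}{c|cccccc}
$K$&3&4&5&6&8&16\\ \hline
$1/K$&0.3333&0.2500&0.2000&0.1667&0.1250&0.0625\\
$C_0(W_K)$&0.4057&0.3471&0.3063&0.2757&0.2325&0.1505\\
$(K+1)/(2K)$&0.6667&0.6250&0.6000&0.5833&0.5625&0.5313
\end{tabular}
\end{table}

\section{The Boundary of the Channel Space}\label{sec_edge}
When $\pins+\pdel=1$, the state cannot stay at any of the values $1,\dots,K-2$. Some admissible sequences then have probability zero, so the converse needs a separate argument.

\begin{prop}[Boundary parameters]\label{prop_edge}
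Let $K\ge3$, $\pins,\pdel>0$ and $\pins+\pdel=1$. The zero-error capacity of $W(\pins,\pdel,K)$ equals $\log\lambda_K$ if $K$ is even. It lies between $\log\lambda_K$ and $\log\lambda_{K-1}$ if $K$ is odd.
\end{prop}
\begin{IEEEproof}
A zero-error code for $W_K$ remains zero-error, which gives the lower bound. For the upper bound, let $K'=2\lfloor K/2\rfloor$. Given an input $x$, define $\tilde x_t=x_{2\lfloor t/2\rfloor}$, and parse $\tilde x$ with $r=2$ and with $K'$ in place of $K$. All the $c_j$ are even.

All the marks are even as well. Suppose that $m_j$ is odd. Then $m_j\ne c_{j-1}+K'$, so $m_j$ is the first position in $I_j$ at which $\tilde x$ differs from $w_{j-1}$. By parity $m_j-1\ge c_{j-1}+2$, so $m_j-1$ either equals $m_{j-1}$ or lies in $I_j$. In both cases $\tilde x_{m_j-1}=w_{j-1}$, contradicting $\tilde x_{m_j-1}=\tilde x_{m_j}$.

Now suppose that $\tilde x$ and $\tilde x'$ have the same label. The two index sequences constructed through Proposition~\ref{prop_clique} and Lemma~\ref{lem_retime} take only even values. They therefore produce the same common output from $x$ and $x'$ as from $\tilde x$ and $\tilde x'$. Their increments are $0$ or $2$, so the corresponding states lie in $[0,K'-1]$ and change by $\pm1$ at every step. Such state sequences have positive probability. Hence $x\mapsto\Phi(\tilde x)$ is injective on any zero-error code, and the zero-error capacity is at most $\log\lambda_{K'}$.
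\end{IEEEproof}

Both bounds have the expansion \eqref{eq_asym}, so that expansion also holds on this boundary.

\section{List Decoding and Shannon Capacity}\label{sec_list}
The common output given by \eqref{eq_mid} depends on the pair of inputs. We now show that for large $K$ this dependence cannot be avoided. Throughout this section $q=r=2$.

Following Elias \cite{eli88}, let $M_L(n)$ be the largest size of a code of length $n$ in which at most $L$ codewords can produce any one output. Define
\[
C_{0,L}(W_K)=\limsup_{n\to\infty}\frac1n\log M_L(n),\qquad C_{0,\infty}(W_K)=\sup_LC_{0,L}(W_K).
\]
We write $C(\pins,\pdel,K)=\lim_n\frac1n\sup I(X_1^n;Y_1^n)$ for the Shannon capacity of $W(\pins,\pdel,K)$, the supremum being over input distributions.

\begin{prop}[Small state spaces]\label{prop_small}
For $2\le K\le4$, $C_{0,\infty}(W_K)=C_0(W_K)$.
\end{prop}
\begin{IEEEproof}
Take $s_0=0$ and $s_j=c_j+K-2$ for $j\ge1$. Lemma~\ref{lem_marks}(a) gives the first condition in \eqref{eq_sched}. Lemma~\ref{lem_marks}(b) gives the second, since $s_j-s_{j-1}\ge2\ge\lceil K/2\rceil$. These times depend only on the label, so all inputs with a given label can produce one and the same output. Hence $N(n)\le M_L(n)\le LN(n)$.
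\end{IEEEproof}

\begin{thm}[Large state spaces]\label{thm_list}
Let $\rho=\frac12\log\frac{32}{27}\approx0.1226$. For every $K\ge2$,
\begin{enumerate}
\item[(a)] $\rho\le C_{0,\infty}(W_K)\le\rho+\dfrac{3\log K}{K-1}$;
\item[(b)] $C(\pins,\pdel,K)\ge\rho$ for all parameters $\pins,\pdel$;
\item[(c)] $C_{0,2}(W_K)\ge1/4000$.
\end{enumerate}
\end{thm}

We will use the standard estimate $\binom nk\ge2^{nh_2(k/n)}/(n+1)$, where $h_2$ is the binary entropy function \cite[Ch.~11]{ct06}.

\subsection{Lower bounds}
Let $a=(a_1,\dots,a_\ell)$ be positive integers with sum $S$, and let $n\ge2S+K$. Denote by $x(a)$ the binary word that starts with a $1$ and has run lengths $2a_1,\dots,2a_\ell,n-2S$.

\begin{lem}[Output runs]\label{lem_runs}
Suppose that $x(a)$ can produce $y$. After its leading zeros are removed, $y$ has $\ell+1$ runs. The lengths $b_1,\dots,b_\ell$ of the first $\ell$ of them satisfy $b_j\ge a_j$ for all $j$, and $\sum_jb_j\le n$.
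\end{lem}
\begin{IEEEproof}
We have $\gamma_1\le1$ and $\gamma_n\ge2S+1$, and the increments of $\gamma$ lie in $[0,2]$. So $\gamma$ visits, in order, each pair $\{2k-1,2k\}$ with $1\le k\le S$, and then the last run. The $j$th run of $x(a)$ contains $a_j$ of these pairs.
\end{IEEEproof}

The weights used next are modeled on the optimal input for a queue with geometric service times \cite{ba98}. The random selection of a list code is standard; see \cite{eli88} and \cite[Prop.~7]{mbk11}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm_list}(b) and of the lower bound in (a)]
Let $n$ be large and $k=\lfloor(n-K)/16\rfloor$. Let $A$ be the set of vectors $a$ with $\ell=4k$, $S=8k$ and exactly $k$ entries larger than $1$. Then
\[
|A|=\binom{4k}{k}\binom{4k-1}{k-1}=\frac14\binom{4k}{k}^2\ge\frac{(256/27)^{2k}}{4(4k+1)^2}.
\]
Put $\beta=9/8$, $\omega(1)=\beta$, and $\omega(t)=\beta^t-\beta^{t-1}=\beta^t/9$ for $t\ge2$. Then $\sum_{t=1}^b\omega(t)=\beta^b$ for every $b\ge1$. Give a vector $a$ the weight $\prod_j\omega(a_j)$. Each member of $A$ has weight $\beta^{8k}9^{-k}$.

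Fix an output $y$ of some $x(a)$ with $a\in A$, and let $b_j$ be as in Lemma~\ref{lem_runs}. The vectors with $1\le a_j\le b_j$ for all $j$ have total weight $\prod_j\beta^{b_j}\le\beta^n$. So at most $\beta^{n-8k}9^k\le\beta^{8k+K+15}9^k$ members of $A$ can give rise to $y$. Since
\[
9\left(\frac98\right)^8\left(\frac{27}{256}\right)^2=\frac{3^{24}}{2^{40}}=\left(\frac{27}{32}\right)^8,
\]
they form a fraction of $A$ that is at most
\[
\delta_n=4(4k+1)^2\beta^{K+15}\left(\frac{27}{32}\right)^{8k}=2^{-n\rho+o(n)}.
\]
If $X_1^n$ is uniform on $\{x(a):a\in A\}$, then $H(X_1^n\mid Y_1^n)\le\log(\delta_n|A|)$. Hence $I(X_1^n;Y_1^n)\ge-\log\delta_n$, which proves (b).

Next fix $L$ with $1/(L+1)<\rho$. Draw $T=\lfloor\frac12\delta_n^{-1}2^{-n/(L+1)}\rfloor$ words independently from the same distribution. The probability that some output can be produced by $L+1$ of the draws is at most $2^n(T\delta_n)^{L+1}<1$. Choose an outcome in which this does not happen. No word is then drawn more than $L$ times, so the distinct words form a list-$L$ code of size at least $T/L$. Thus $C_{0,L}(W_K)\ge\rho-1/(L+1)$, and we let $L\to\infty$.
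\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_list}(c)]
Let $k>K$ and $n=80k+K$. For a $k$-element set $U\subseteq[1,10k]$, put $a_j=31$ for $j\in U$ and $a_j=1$ for the other $j\in[1,10k]$. Then $S=40k$.

Hoeffding's inequality \cite{hoe63} states that the mean of $k$ draws without replacement from a population of zeros and ones exceeds its expectation by at least $\eta>0$ with probability at most $e^{-2k\eta^2}$. With $\eta=1/10$, it shows that at most a fraction $e^{-k/50}$ of the $k$-element sets meet a given one in $k/5$ or more points. Greedy selection therefore gives at least $e^{k/50}$ sets whose pairwise intersections have fewer than $k/5$ points.

Any three of these sets have a union of size at least $12k/5$. If the three corresponding words $x(a)$ had a common output, Lemma~\ref{lem_runs} would give
\[
n\ge\sum_jb_j\ge10k+30\cdot\frac{12k}{5}=82k,
\]
contradicting $k>K$. So $M_2(80k+K)\ge e^{k/50}$, and $C_{0,2}(W_K)\ge(\log e)/4000$.
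\end{IEEEproof}

\subsection{Upper bound}
\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm_list}(a)]
Let $B=\lfloor K/2\rfloor$. Call $v\in\{0,1\}^{2B}$ a \emph{stretch} of $u\in\{0,1\}^B$ if $v_\tau=u_{f(\tau)}$ for some non-decreasing surjection $f:[1,2B]\to[1,B]$. We first find a small set containing a stretch of every $u$.

Suppose that $u$ has $j+1$ runs. There are $\binom{2B-1}{j}$ words of length $2B$ with the same first symbol and the same number of runs. Exactly $\binom{B+j}{j}$ of them are stretches of $u$, since a stretch distributes $B$ extra symbols among the $j+1$ runs. The ratio of these numbers is
\[
\frac{\binom{2B-1}{j}}{\binom{B+j}{j}}=\frac{\binom{3B-1}{B+j}}{\binom{3B-1}{B}}\le\frac{2^{3B-1}}{\frac23\binom{3B}{B}}\le\frac34(3B+1)\left(\frac{32}{27}\right)^B\le Q,\qquad Q=3B\left(\frac{32}{27}\right)^B.
\]
For each of the $2B$ choices of a first symbol and of $j\in[0,B-1]$, draw $\lceil BQ\rceil$ words of length $2B$ of that type, independently and uniformly. A given $u$ has no stretch among them with probability at most $e^{-B}<2^{-B}$. By the union bound, there is a set $V$ that contains a stretch of every $u$ and satisfies
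\[
|V|\le2B\lceil BQ\rceil\le(2B)^3(32/27)^B.
\]

Now take any input $x$, extended by zeros beyond position $n$. Put $\gamma_i=0$ for $1\le i\le B$. For each $h\ge0$, choose a stretch in $V$ of $(x_{2Bh+2},x_{2Bh+4},\dots,x_{2Bh+2B})$, with surjection $f_h$, and put
\[
\gamma_{2Bh+B+\tau}=2Bh+2f_h(\tau)\qquad(1\le\tau\le2B).
\]
All increments of $\gamma$ are $0$ or $2$. The first $B$ states are $1,\dots,B$, and $B\le K-1$. Since $f_h$ is non-decreasing and onto, $f_h(\tau)\le\tau\le B+f_h(\tau)$. So each later state $B+\tau-2f_h(\tau)$ lies in $[0,2B-1]\subseteq[0,K-1]$. Thus $\gamma_1,\dots,\gamma_n$ is admissible.

The resulting output consists of $B$ zeros followed by words of $V$, truncated to length $n$. Every input can therefore produce a member of one fixed set of at most $|V|^{\lceil n/(2B)\rceil}$ outputs, and so $M_L(n)\le L|V|^{\lceil n/(2B)\rceil}$. For every $L$,
\[
C_{0,L}(W_K)\le\rho+\frac{3\log(2B)}{2B}\le\rho+\frac{3\log K}{K-1}.
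\]
\end{IEEEproof}

Since $(27/32)^{11}<5/32$, equation \eqref{eq_new} gives $\lambda_K^2<32/27$, that is, $C_0(W_K)<\rho$, for all $K\ge22$. The proof of Theorem~\ref{thm_list}(b) uses only the admissibility of the state sequence. For these $K$, therefore, no state process on admissible sequences has a Shannon capacity as small as $C_0(W_K)$. The method behind the upper bound in \eqref{eq_old} could not have reached \eqref{eq_new} in this range, even with exact values of the Shannon capacity.

\section{Conclusions}\label{sec_conc}
We determined the zero-error capacity of the generic $K$-ary Markov state write channel for every $K\ge2$, and of its extensions to larger alphabets and longer deletion bursts. With a known constant state before the block, one parsing rule both decodes an explicit code and proves that code optimal at every length. For the binary channel $W_K$, the zero-error capacity vanishes as $K$ grows, while lists of size two already keep the rate bounded away from zero. The rate attainable with large lists tends to $\frac12\log\frac{32}{27}$.

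Two questions remain open. One is the exact zero-error capacity for odd $K$ on the boundary $\pins+\pdel=1$. The other is the least $K$ for which list decoding increases the zero-error capacity of $W_K$, which our results place between $5$ and $22$.

\end{document}
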